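\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ps}{\mathbin{\square}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\re}{Re}

\title{The parallel depth of frugal splitting with minimal lifting}
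\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the memory of a convergent frugal resolvent splitting depends on its number of levels, that is, rounds of parallel resolvent evaluations per iteration. For a sum of operators, two levels suffice for minimal lifting. For inclusions built from $n$ maximally monotone operators by arbitrarily nested sums and parallel sums, we prove that $\Theta(\log\log n)$ levels are necessary and sufficient in the worst case. With $T$ levels, the worst-case excess over the minimal lifting is $\lfloor n\,2^{-2^{\Theta(T)}}\rfloor$. For general linear couplings, four levels achieve a constant fraction of the possible saving in memory. However, for a random coupling of dimension $n/2$, convergent frugal splittings with any number of levels need $\Omega(n)$ more stored vectors than fixed-point encodings do. The lower bounds do not assume nonexpansiveness.
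\end{abstract}

\section{Introduction}
\subsection{Minimal lifting and the number of levels}
A resolvent splitting is \emph{frugal} if it calls each resolvent once per iteration and otherwise only forms linear combinations. Its \emph{lifting} is the number of vectors kept between iterations. For the inclusion $0\in\sum_{i=1}^nA_iu$ with $n\ge2$ maximally monotone operators, the minimal lifting is $n-1$. It is attained for $n=2$ by the Douglas--Rachford splitting (DRS) \cite{lm}. The case $n=3$ is due to Ryu \cite{ryu}, and the general case to Malitsky and Tam \cite{mt}. Forward steps were added in \cite{mbg}, and linear compositions in \cite{abt}.

The schemes of \cite{ryu,mt} call their resolvents one after another. The same lifting is attained with two parallel rounds \cite{campoy,condat} and with many other patterns \cite{bcn,bb}. Xue and Zhang \cite{xz} recently obtained level-synchronous schemes on arbitrary rooted trees, with a lifting that does not depend on the depth of the tree. For these problems, parallelism costs no memory.

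The problem in \cite{xz} also contains parallel sums $B\ps D=(B^{-1}+D^{-1})^{-1}$, where $D$ is strongly monotone and $D^{-1}$ is evaluated forward. Parallel sums nested to a fixed depth are split by resolvents in \cite{bh,bc}. Arbitrary nesting describes series-parallel circuits, for which Chaffey and Sepulchre \cite{cs} proposed a method with forward steps on some of the elements. We consider the general problem
\begin{equation}\label{expr}
\text{find }u\in\cH\text{ such that }0\in F(u),
\end{equation}
where the \emph{expression} $F$ is formed by $+$ and $\ps$ from maximally monotone operators $A_1,\dots,A_n$, each used once. It is a special case of the monotone network problem \cite{minty,spingarn}
\begin{equation}\label{net}
\text{find }x\in V\otimes\cH,\ y\in V^\perp\otimes\cH\text{ such that }y_i\in A_ix_i\text{ for all }i,
\end{equation}
where the \emph{coupling} $V$ is a subspace of $\R^n$. This form also covers compositions with coefficient matrices. We ask whether minimal lifting and parallelism remain compatible for \eqref{expr} and \eqref{net}. Table~\ref{tab} summarizes the answer in terms of the hybrid rank $h$ of $V$, defined in \eqref{hyb}.

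\begin{table}[ht]
\centering\small
\caption{Convergent frugal resolvent splittings for $n$ operators.}\label{tab}
\begin{tabular}{|l||l|l|l|}\hline
scheme & problem & lifting & levels\\\hline\hline
\cite{spingarn} & any coupling & $n$ & $1$\\\hline
\cite{ryu,mt} & sum & $n-1$ (minimal) & $n$\\\hline
\cite{campoy,condat} & sum & $n-1$ (minimal) & $2$\\\hline
\cite{xz}, pure resolvent case & sum & $n-1$ (minimal) & tree depth $+\,1$\\\hline
Theorem \ref{main} & any expression & $n-h$ (minimal) & $O(\log\log n)$, sharp\\\hline
Theorem \ref{general} & any coupling & $\le n-\lfloor c_1h\rfloor$ & $4$\\\hline
\end{tabular}
\end{table}

\subsection{Contributions}
Let $\exc(n,T)$ be the largest number of additional stored vectors forced by a limit of $T$ levels, over all expressions with at most $n$ operators.
\begin{itemize}
\item \emph{The trade-off.} For $T\ge49$ we prove (Theorem~\ref{main})
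\[
\big\lfloor n\,2^{-2^{2T}}\big\rfloor\le\exc(n,T)\le n\,2^{-2^{\lfloor(T-1)/16\rfloor}}.
\]
Thus every expression has a convergent frugal splitting with minimal lifting and $O(\log\log n)$ levels, and this order is optimal.
\item \emph{General couplings.} Four levels always save $\lfloor c_1h\rfloor$ vectors, and no splitting saves more than $h$. For random couplings of dimension $n/2$, no convergent frugal splitting saves more than $(1-c_2)h$ (Theorem~\ref{general}).
\item \emph{Convergence costs memory.} The lifting bounds in \cite{ryu,mt,mbg,abt} use only that fixed points encode solutions. That argument cannot give our lower bounds: our hard instances have two-level encodings with lifting $n-h$ (Remark~\ref{enc}).
\end{itemize}

\subsection{Notations and assumptions}
We follow \cite{book} for monotone operators. The space $\cH$ is a real Hilbert space, $J_A=(I+A)^{-1}$, and $[n]=\{1,\dots,n\}$. Matrices act blockwise on powers of $\cH$. The projection onto $V$ is $\Pi_V$, and $R=2\Pi_V-I$. Indices in $[n]$ are called \emph{elements}. For $X\subset[n]$ we put $V|_X=\{x_X:x\in V\}$, and call $X$ a \emph{basis} if $x\mapsto x_X$ maps $V$ bijectively onto $\R^X$. Logarithms are to base $2$.

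\section{Frugal splittings with $T$ levels}
\subsection{Expressions as couplings}
Attach values $x_\nu,y_\nu$ to the nodes of the binary parse tree of $F$, with $y_{\rm root}=0$. At a $+$ node, both children have the value $x_\nu$, and their $y$-values add up to $y_\nu$. At a $\ps$ node the roles of $x$ and $y$ are exchanged. Let $V_F\subset\R^n$ be the space of admissible real $x$-values at the leaves. By induction $\sum_ix_iy_i=x_{\rm root}y_{\rm root}=0$, and a dimension count shows that the admissible $y$-values form $V_F^\perp$. Hence \eqref{expr} is \eqref{net} with $V=V_F$ and $u=x_{\rm root}$. Equivalently, $V_F$ is the space of potential differences on the graph obtained by reading $+$ as parallel connection and $\ps$ as series connection.

\subsection{The class of splittings}
We use the standard matrix form of a frugal resolvent splitting \cite{ryu,mt} and record its levels.

\begin{definition}\label{def}
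A \emph{frugal splitting with $T$ levels and lifting $d$} consists of a partition of $[n]$ into possibly empty levels $\cI_1,\dots,\cI_T$ and real matrices $M,E,P,Q$, which define $\cT:\cH^d\to\cH^d$ by
\begin{equation}\label{form}
y+Mx=Ez,\qquad y_i\in A_ix_i\ \ (i\in[n]),\qquad\cT z=Pz+Qx.
\end{equation}
Here $M_{ii}>0$, and for $i\ne j$ we have $M_{ij}=0$ unless $j$ lies in a lower level than $i$. The splitting is \emph{valid} for $V$ if, for every $\cH$ and all maximally monotone $A_i$,

(i) $\Fix\cT\ne\varnothing$ if and only if \eqref{net} has a solution;

(ii) in that case, $\cT^kz$ converges weakly to a fixed point for every $z$.

\noindent The least lifting of a valid splitting with $T$ levels is $\ell_T(V)$, and $\ell(V)=\min_T\ell_T(V)$.
\end{definition}

In \eqref{form}, $x_i$ is one evaluation of $J_{A_i/M_{ii}}$, and the evaluations within a level are independent. Resolvents of $A_i^{-1}$ are covered by Moreau's identity. In this notation,
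\[
\exc(n,T)=\max\{\ell_T(V_F)-\ell(V_F):F\text{ has at most }n\text{ operators}\}.
\]
For an invertible diagonal matrix $\Gamma$, the substitution $(x,y)\mapsto(\Gamma x,\Gamma^{-1}y)$ preserves maximal monotonicity and the form \eqref{form}. Thus $\ell_T(\Gamma V)=\ell_T(V)$. We call this \emph{rescaling}.

The \emph{hybrid rank} of circuit theory \cite{kk,oiw} is
\begin{equation}\label{hyb}
h=h(V)=\max_{X_1,X_2\text{ bases}}|X_1\setminus X_2|=\min_{X\subset[n]}\big(\dim V|_X+\dim V^\perp|_{X^c}\big).
\end{equation}
The equality is the matroid intersection theorem \cite{edmonds} for the matroid of $V$ and its dual. It gives the baseline against which we measure lifting.

\begin{lemma}\label{base}
Every splitting satisfying Definition~\ref{def}(i) has lifting $d\ge n-h$.
\end{lemma}
\begin{proof}
Let $X$ attain the minimum in \eqref{hyb}, and take $\cH=\R$ and $c\in\R^n$. Let $A_i$ be the normal cone of $\{c_i\}$ for $i\in X$, and the constant $c_i$ otherwise. Then \eqref{net} is solvable exactly when $c_X\in V|_X$ and $c_{X^c}\in V^\perp|_{X^c}$. These $c$ form a subspace of codimension $n-h$. Since $\cT z$ is linear in $(z,c)$, the $c$ for which $\cT$ has a fixed point form a subspace of codimension at most $d$.
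\end{proof}

\section{Algorithmic prototype}
We use the variables $a=x+y$ and $b=x-y$ of wave digital filters \cite{fettweis}. In these variables the linear constraints in \eqref{net} read $a=Rb$.

\subsection{Causal subspaces}
Fix the levels, and write $b_t$, $b_{<t}$, and so on for restrictions to levels. For a subspace $\cK\subset\R^n$ and $t\in[T]$, put
\begin{gather*}
q_t(b)=\|b_{<t}\|^2-\|(Rb)_{\le t}\|^2=\|(Rb)_{>t}\|^2-\|b_{\ge t}\|^2,\\
\cF_t=\{b\in\cK:b_{<t}=0,\ (Rb)_{\le t}=0\},\qquad
\cP_t=\{b\in\cK:b_{\ge t}=0,\ (Rb)_{>t}=0\}.
\end{gather*}
Both subspaces lie in the kernel of the form $q_t$. We call $\cK$ \emph{causal} if $q_t>0$ on $\cK\setminus(\cF_t+\cP_t)$ for every $t$. The next lemma is a triangular interpolation result of the kind used in time-varying system theory \cite{dv}. We need its equality case.

\begin{lemma}\label{interp}
If $\cK$ is causal, there is a matrix $N$ such that $(Nb)_t$ depends only on $b_{<t}$, $Nb=Rb$ for $b\in\cK$, and $\|Nb\|<\|b\|$ for $b\notin\cK$.
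\end{lemma}
\begin{proof}
Put $e_t(\xi)=\|\xi_{\le t}\|^2-\|(R\xi)_{\le t}\|^2$. Then $e_0=e_T=0$ and
\[
e_t(\xi)=q_t(\xi)+\|\xi_t\|^2,\qquad e_{t-1}(\xi)=q_t(\xi)+\|(R\xi)_t\|^2.
\]
Given $b\in\R^n$, set $\xi^0=0$. Let $\xi^t$ be the least-norm minimizer over $\xi\in\cK$ of
\[
q_t(\xi-\xi^{t-1})+\|\xi_t-b_t\|^2,
\]
and let $\eta_t\ge0$ be the minimum. Define $(Nb)_t=(R\xi^{t-1})_t$, which is linear in $b_{<t}$. Pythagoras' theorem gives $q_t(\xi^{t-1})+\|b_t\|^2=e_t(\xi^t)+\eta_t$. Summing over $t$ yields
\[
\|b\|^2-\|Nb\|^2=\textstyle\sum_t\eta_t.
\]

Let $b\in\cK$. If $e_{t-1}(\xi^{t-1}-b)=0$, then $(Nb)_t=(Rb)_t$, and the objective equals $e_t(\xi-b)$. Hence $e_t(\xi^t-b)=0$. By induction, $Nb=Rb$.

Finally, suppose that all $\eta_t$ vanish. Then $b_t=\xi^t_t$, and $\xi^t-\xi^{t-1}=f^t+p^t$ with $f^t\in\cF_t$ and $p^t\in\cP_t$. Since $p^s_t=0$ for $s\le t$ and $f^s_t=0$ for $s>t$, we get $b=\sum_sf^s\in\cK$.
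\end{proof}

\subsection{The iteration and its convergence}
The contraction $H=NR$ has fixed space $R\cK$, and so has $H^\top$. Hence $\cZ=(R\cK)^\perp$ is invariant under $H$ and contains the range of $I-H$. Moreover $\kappa=\|H|_\cZ\|<1$. Let $G=(I-H|_\cZ)^{-1}$. Starting from $z^0\in\cZ\otimes\cH$, iterate
\begin{equation}\label{proto}
\left\lfloor\begin{aligned}
&\text{for }t=1,\dots,T,\text{ in parallel over }i\in\cI_t:\\
&\qquad a_i^k=z_i^k+(Nb^k)_i,\quad x_i^k=J_{A_i}a_i^k,\quad y_i^k=a_i^k-x_i^k,\quad b_i^k=x_i^k-y_i^k;\\
&w^k=a^k-Rb^k,\qquad z^{k+1}=z^k-\theta G^\top w^k.
\end{aligned}\right.
\end{equation}
Here $w=z-(I-H)Rb$ lies in $\cZ\otimes\cH$. Also $w=2(\Pi_{V^\perp}x+\Pi_Vy)$, so $w$ is the residual of \eqref{net}. For $F=A_1+A_2$, two levels and $\cK=\R\times\{0\}$, the iteration is the DRS.

\begin{proposition}\label{conv}
Let $\cK$ be causal and $0<\theta<(1-\kappa)^3/(1+\kappa)$. Then \eqref{proto} is a valid splitting with an averaged fixed-point operator, so
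\[
\ell_T(V)\le n-\dim\cK.
\]
If \eqref{net} is solvable, $(x^k,y^k)$ converges weakly to a solution and $\|w^k\|^2=o(1/k)$.
\end{proposition}
\begin{proof}
The scheme has the form \eqref{form} with $M=(I+N)^{-1}(I-N)$. A point $z$ is fixed exactly when $w=0$, that is, when $(x,y)$ solves \eqref{net}. Conversely, a solution is produced by $z=(I-H)R(x-y)$.

Now let the variables denote differences between two runs of one iteration, and put $v=Rb$. Then $a=v+w$ and $\Pi_\cZ v=G(z-w)$. By monotonicity,
\[
0\le4\langle x,y\rangle=\|a\|^2-\|v\|^2=2\langle G(z-w),w\rangle+\|w\|^2.
\]
Since $w=Gw-HGw$, this gives
\[
2\langle z,G^\top w\rangle\ge\|Gw\|^2-\|HGw\|^2\ge\frac{1-\kappa}{1+\kappa}\|w\|^2\ge\frac{(1-\kappa)^3}{1+\kappa}\|G^\top w\|^2.
\]
Thus $z\mapsto G^\top w$ is cocoercive and the iteration is averaged. If a fixed point exists, $z^k$ converges weakly to some fixed point $z^\star$. The sequence $\|G^\top w^k\|^2$ is nonincreasing and summable, which gives the rate.

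The sequence $(x^k,y^k)$ is bounded, being a Lipschitz function of $z^k$. Since $\Pi_{V^\perp}x^k\to0$ and $\Pi_Vy^k\to0$, its weak cluster points lie in the graph of $A_1\times\dots\times A_n$ \cite[Proposition~20.60]{book}. They also satisfy $x+y=z^\star+N(x-y)$, which determines them level by level. So there is only one.
\end{proof}

\section{Assigning the levels over a tree}
\subsection{Forests of pairs}
Suppose a set of elements is divided into pairs, and the pairs are the nodes of a rooted forest. Each non-root pair $p$ is attached to one element $\pi(p)$ of its parent. Put $\ch(e)=\{p:\pi(p)=e\}$. The associated \emph{forest coupling} $U$ consists of the vectors
\begin{equation}\label{forest}
x_e=\xi_p-\sum_{q\in\ch(e)}\xi_q\qquad(e\in p),
\end{equation}
with one free parameter $\xi_p$ per pair. Its orthogonal complement is given by the flow equations $\sum_{e\in p}y_e=y_{\pi(p)}$, with right-hand side zero at the roots. By triangularity, any choice of one element from each pair is a basis of both $U$ and $U^\perp$.

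Let $V=V_F$, and choose bases $X_1,X_2$ attaining \eqref{hyb}. Put $S=X_1\triangle X_2$, $S_0=X_1\cap X_2$ and $S_1=(X_1\cup X_2)^c$. The subspaces
\[
V'=\{x_S:x\in V,\ x_{S_0}=0\},\qquad V'^\perp=\{y_S:y\in V^\perp,\ y_{S_1}=0\}
\]
are orthogonal complements in $\R^S$. The next lemma is proved in Appendix~\ref{app1}.

\begin{lemma}\label{struct}
There is a partition $S=X\cup Y$ such that $V'|_X$ and $V'^\perp|_Y$ are forest couplings. Together they have $h$ pairs.
\end{lemma}

\subsection{From colorings to causal subspaces}
Give some of the pairs a color in $[c]$, using disjoint sets of colors for the two forests. In each colored pair $p$, mark one element $p'$ \emph{early} and the other element $p''$ \emph{late}. If $p$ has color $\gamma$, put $p'$ in level $\gamma$ and $p''$ in level $c+1+\gamma$. Put all remaining elements of $[n]$ in level $c+1$. There are $2c+1$ levels.

The \emph{window} $W_p$ is the set of elements whose level is strictly between those of $p'$ and $p''$. It consists of level $c+1$, the early elements of larger colors, and the late elements of smaller colors.

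A descending path $p_0,\dots,p_l$ in a forest \emph{exits} $p_i$ through $\pi(p_{i+1})$. The coloring is \emph{good} if the following holds for every descending path of colored pairs with $l\ge1$ whose ends have the same color: among the exits of $p_1,\dots,p_{l-1}$, one lies inside $W_{p_0}$ and one lies outside.

\begin{proposition}\label{color}
If a good coloring uses at most $c_0$ colors in each forest and leaves $\alpha$ pairs uncolored, then $\ell_{2c+1}(V_F)\le n-h+(c_0+1)\alpha$.
\end{proposition}
\begin{proof}
\emph{Step 1: two vectors for each pair.} Let $p$ be a colored pair in a forest with coupling $U$.

Climb from $p$, moving from the current pair $q$ to its parent as long as $\pi(q)$ exists and is not in $W_p$. All visited ancestors are colored, and by goodness none has the color of $p$. Put $\xi=1$ on $p$ and these ancestors, and $\xi=0$ elsewhere. The vector \eqref{forest} equals $(1,1)$ on $(p',p'')$. On each visited ancestor it vanishes at the element outside $W_p$. Its only further nonzero entry, if any, is at the element of $W_p$ that stopped the climb. So it is supported on $p\cup W_p$.

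Next, put the values $(1,-1)$ on $(p',p'')$ and send them downward. Whenever $e$ carries a nonzero value, each $q\in\ch(e)$ is \emph{reached}. If $q$ has a color different from that of $p$, copy the value to the element of $q$ in $W_p$. By goodness, no reached pair has the color of $p$. Discard $p$ if it reaches an uncolored pair. Otherwise we obtain a vector of $U^\perp$ supported on $p\cup W_p$.

If two pairs reach the same uncolored pair, the upper one reaches the lower one, so their colors differ. Hence at least $h-(c_0+1)\alpha$ colored pairs are retained.

\emph{Step 2: extension to $[n]$.} Let $p\subset X$ be retained. Its descending vector, extended by zero, lies in $V'^\perp$. Extend its climbing vector to $V'$. The vectors of $V'$ supported on $Y$ form the orthogonal complement of the second forest coupling. By subtracting one of them, we can make the extension vanish on any prescribed choice of one element from each pair in $Y$. Each such pair has at most one element outside $W_p$, so the support can be kept in $p\cup W_p$.

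Extending from $S$ to $[n]$ gives $x^p\in V$ and $y^p\in V^\perp$, both supported on $p\cup W_p$, with $x^p_{S_0}=0$ and $y^p_{S_1}=0$. For $p\subset Y$, do the same with the roles of $x$ and $y$ exchanged.

\emph{Step 3: separation of scales.} Number the pairs by $\rho=1,\dots,h$. The pairs in $X$ come first, with descendants before ancestors. The pairs in $Y$ follow, with ancestors before descendants. Elements inherit the number of their pair, and we put $\rho=0$ on $S_0$ and $\rho=h+1$ on $S_1$. Then $x^p$ is supported where $\rho\ge\rho(p)$, and $y^p$ where $\rho\le\rho(p)$.

Rescale $V$ by $\Gamma=\operatorname{diag}(\varepsilon^{\rho(e)})$, and let $R$ be the reflection in $\Gamma V$. Put
\[
b^p=\tfrac12\big(\varepsilon^{-\rho(p)}\Gamma x^p+\varepsilon^{\rho(p)}\Gamma^{-1}y^p\big),
\quad\text{so that}\quad
Rb^p=\tfrac12\big(\varepsilon^{-\rho(p)}\Gamma x^p-\varepsilon^{\rho(p)}\Gamma^{-1}y^p\big).
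\]
These vectors are supported on $\{p'\}\cup W_p$ and $W_p\cup\{p''\}$, respectively. As $\varepsilon\to0$, they tend to the unit vector at $p'$ and, up to sign, the unit vector at $p''$.

Let $\cK$ be the span of the $b^p$, which are independent for small $\varepsilon$. Fix $t$. If $p'$ has level at least $t$, then $b^p\in\cF_t$. If $p''$ has level at most $t$, then $b^p\in\cP_t$. On the remaining $b^p$, the Gram matrix of $q_t$ tends to the identity. So $\cK$ is causal for small $\varepsilon$, and Proposition~\ref{conv} applies.
\end{proof}

\subsection{The coloring protocol}
Fix $g\ge1$ and put $\beta=2^{2^{g+1}-4}$. Let $v(i)$ be the exponent of $2$ in $i$, the usual ruler sequence. Define
\[
\omega_{2i-1}=v(i)+1,\qquad\omega_{2i}=-v(i)\qquad(1\le i<2^g).
\]
Between two integers with the same exponent lies one with a larger exponent. Hence between any two equal terms of $\omega$ there are both a larger and a smaller term.

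For each forest use two \emph{palettes}. These are disjoint intervals of $2g$ colors, each identified in increasing order with $\{1-g,\dots,g\}$. The \emph{weight} of an element $e$ is the number of pairs in the subtrees rooted at $\ch(e)$. In each pair, call an element of least weight \emph{light} and the other one \emph{heavy}.

\medskip\noindent
\fbox{\parbox{0.97\linewidth}{\textbf{Protocol} (from the roots downward)
\begin{itemize}
\item A pair stays uncolored if both its elements have weight at least $\beta$. Every other pair receives a palette, a counter $j$, and the color $\omega_j$ of that palette.
\item A colored pair without a colored parent takes the first palette and $j=1$.
\item If $p$ has $j=1$, mark its elements in either way. Its colored children keep the palette and take $j=2$.
\item If $p$ has $j\ge2$, give its light element the same mark as $\pi(p)$, and its heavy element the opposite mark. Colored children of the light element keep the palette and take the counter $j+1$. Those of the heavy element switch palette and take $j=1$.
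\end{itemize}}}

\begin{lemma}\label{protocol}
The protocol defines a good coloring. In a forest with $f$ pairs it leaves at most $f/\beta$ pairs uncolored.
\end{lemma}
\begin{proof}
A pair with counter $j\ge3$ is preceded by $j-2$ consecutive light exits. The last has weight at least $1$, and each of the others has more than twice the weight of the next. So the first has weight at least $2^{j-2}-1$. This weight is less than $\beta$, so $j\le2+\log\beta=2(2^g-1)$, and $\omega_j$ is defined.

Cut a descending path of colored pairs into \emph{phases}, the maximal runs with one palette. Suppose its ends have the same color $\gamma$. If there is one phase, all intermediate exits have the same mark, and the intermediate colors include one above and one below $\gamma$. Otherwise a complete phase of the other palette lies between the ends. Its colors are all on one side of $\gamma$, and its first and last exits have opposite marks. In both cases one exit is inside the window and one is outside.

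Finally, the number of uncolored pairs is at most $\max\{0,f/\beta-1\}$, by induction on $f$. This bound is preserved by disjoint unions and by adding a colored root. An uncolored root has element weights $f_1,f_2\ge\beta$, and $1+(f_1/\beta-1)+(f_2/\beta-1)\le f/\beta-1$.
\end{proof}

\begin{proposition}\label{upper}
For every expression $F$ with $n$ operators, $\ell(V_F)=n-h$. For every $g\ge3$,
\[
\ell_{16g+1}(V_F)\le n-h+n\,2^{-2^g}.
\]
\end{proposition}
\begin{proof}
Apply Proposition~\ref{color} with $c_0=4g$, $c=8g$ and $\alpha\le h/\beta$. Since $h\le n/2$, the excess is at most $8(4g+1)n\,2^{-2^{g+1}}\le n\,2^{-2^g}$. For large $g$ this is less than one, and Lemma~\ref{base} gives $\ell(V_F)=n-h$.
\end{proof}

\section{Lower bounds}
\subsection{What convergence forces}
Call $V$ \emph{connected} if every diagonal matrix mapping $V$ into itself is scalar. This is connectivity of the matroid of $V$. It holds for $V_F$ when the outermost operation of $F$ is $+$, since the graph is then $2$-connected.

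The next proof tests convergence on nonsymmetric linear operators, as in \cite{ryu}. Its multipliers are the diagonal scalings of robust control \cite{pd}.

\begin{proposition}\label{nec}
Let $V$ be connected, of dimension $r$, and let \eqref{form} be valid with lifting $d\le n-r+\delta$. Then:

{\rm(i)} $\langle x,Mx\rangle\ge0$ on a subspace of $\R^n$ of codimension at most $\delta$;

{\rm(ii)} $Mx=-M^\top x\in V^\perp$ for all $x$ in a subspace $V_0\subset V$ of codimension at most $2\delta$ in $V$.
\end{proposition}
\begin{proof}
Restrict the state to the smallest $P$-invariant subspace containing the range of $Q$. The orbit of $0$ stays there, so the splitting remains valid, and $M$ is unchanged. We may therefore assume that the matrix $[I-P,\,-Q]$ is surjective. For $\zeta\in\C$ put
\[
Z_\zeta=\{(z,x)\in\C^d\times\C^n:\zeta z=Pz+Qx\},\qquad y=Ez-Mx.
\]
By surjectivity, $Z_\zeta$ depends continuously on $\zeta$ near $1$.

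\emph{Step 1: the real points of $Z_1$ yield exactly the pairs $(x,y)\in V\times V^\perp$.} Take $\cH=\R$ and a real point of $Z_1$. Then $z$ is a fixed point when each $A_i$ is the normal cone of $\{x_i\}$, and also when each $A_i$ is the constant $y_i$. Solvability of these two problems gives $x\in V$ and $y\in V^\perp$. Conversely, let $(x,y)\in V\times V^\perp$ and $A_iu=y_i+u-x_i$. A fixed point yields a pair $(x',y')$ with $x'-x=y'-y\in V\cap V^\perp=\{0\}$.

The pairs with $x=0$ show that $\dim\ker(I-P)\ge n-r$. So $I-P$ has rank at most $\delta$, and $L=\ker((I-P)Q)$ has codimension at most $\delta$. The subspace $\ker Q\subset L$ has dimension at least $r-\delta$. Taking $z=0$ shows that $x\in V$ and $Mx\in V^\perp$ for $x\in\ker Q$.

\emph{Step 2: multipliers.} Let $\zeta=1+\mathrm i\varepsilon$ with $\varepsilon>0$. We claim that the convex cone generated by the vectors $(\re\bar x_iy_i)_{i\in[n]}$, for $(z,x)\in Z_\zeta$, contains no strictly positive vector.

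Otherwise, stack finitely many points of $Z_\zeta$. This gives $z,x,y$ with entries in some $\cH=\C^m$, viewed as a real Hilbert space, with $\re y_i^*x_i>0$ for all $i$. The linear operators $A_i=y_iy_i^*/(y_i^*x_i)$ are monotone and map $x_i$ to $y_i$. For these operators $\cT$ is complex linear and $\cT z=\zeta z$. Also $z\ne0$, since otherwise $y_i=-M_{ii}x_i$ in the first nonempty level. The problem has the solution $0$, but the orbit $\zeta^kz$ is unbounded. This contradiction proves the claim.

By separation, there is a probability vector $\mu^\varepsilon$ with
\begin{equation}\label{mult}
\textstyle\sum_i\mu_i^\varepsilon\re\bar x_iy_i\le0\quad\text{on }Z_\zeta.
\end{equation}
Let $\mu$ be a cluster point as $\varepsilon\to0$. By continuity and Step 1, $\sum_i\mu_ix_iy_i\le0$ on $V\times V^\perp$. Replacing $y$ by $-y$ gives equality. Hence $\operatorname{diag}(\mu)V\subset V$, and $\mu$ is constant.

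\emph{Step 3.} For real $x\in L$, the point $(Qx/(\mathrm i\varepsilon),x)$ lies in $Z_\zeta$, and $\re y=-Mx$. Passing to the limit in \eqref{mult} proves (i) on $L$. The form $M+M^\top$ is thus nonnegative on $L$, and it vanishes on $\ker Q$. Therefore $M+M^\top$ maps $\ker Q$ into $L^\perp$, which has dimension at most $\delta$. Now (ii) holds with $V_0=\ker Q\cap\ker(M+M^\top)$.
\end{proof}

Write $V[s,t]$ for the vectors of $V$ supported on the levels $s,\dots,t$. Given positive numbers $\sigma_e$, a \emph{partner} of $x\in V[s,t]$ is a vector $y\in V^\perp[s,t]$ with
\[
y_e=\sigma_ex_e\quad(e\in\cI_s),\qquad y_e=-\sigma_ex_e\quad(e\in\cI_t).
\]
The matrix $M$ is block lower triangular, and its diagonal blocks are diagonal. Hence, for $\sigma_e=M_{ee}$, every $x\in V_0\cap V[s,t]$ has the partner $Mx=-M^\top x$.

\subsection{The complete binary expression}
Define $F_1=A+A$ and $F_{D+1}=(A\ps F_D)+(A\ps F_D)$, where all occurrences of $A$ stand for different operators. Then $F_D$ has $2(2^D-1)$ operators. Its coupling $U_D$ is the forest coupling of the complete binary tree with $D$ generations, in which every element above the last generation has one child.

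\begin{lemma}\label{binary}
Let $D\ge\binom{2T}{T}$. For any assignment of levels in $[T]$ and any positive $\sigma_e$, there are $s\le t$ and a vector of $U_D[s,t]$ without a partner.
\end{lemma}
\begin{proof}
Suppose that partners always exist. Descend from the root along pairs $p_1,\dots,p_D$, always exiting through an element $p_i'$ of least level. Let $p_i''$ be the other element, and let $s_i\le t_i$ be the two levels. Let $U^i\subset U_D$ be the subspace where $\xi$ is supported on $p_1,\dots,p_i$. Its vectors are supported on these pairs, with
\begin{equation}\label{ladder}
x_{p_l'}=\xi_l-\xi_{l+1},\qquad x_{p_l''}=\xi_l\qquad(l\le i,\ \xi_{i+1}=0).
\end{equation}
Call a vector \emph{$l$-sharp} if it is nonzero at $p_l'$ and $p_l''$, and the rest of its support lies strictly between the levels $s_l$ and $t_l$.

\emph{Step 1: $s_i<t_i$, and $U^i$ contains an $i$-sharp vector $x^i$ with $\xi_i=1$.} Assume this for all $l<i$. Let $y^l$ be a partner of $x^l\in U_D[s_l,t_l]$, restricted to $p_1\cup\dots\cup p_{i-1}$. It is $l$-sharp and orthogonal to $U^{i-1}$. In a nontrivial combination of the $y^l$, a term with least $s_l$ cannot be cancelled at $p_l'$, and a term with greatest $t_l$ cannot be cancelled at $p_l''$. So the $y^l$ form a basis of the orthogonal complement of $U^{i-1}$ in $\R^{2(i-1)}$. Moreover, a combination supported on the levels $[s,t]$ involves only indices with $[s_l,t_l]\subset[s,t]$.

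Choose $x\in U^i$ with $\xi_i=1$, supported on an interval of levels $[s,t]$ that is as short as possible. This interval contains $[s_i,t_i]$. Subtract multiples of the $x^l$ with $l<i$ and $[s_l,t_l]\subset[s,t]$ to arrange, for these $l$, that
\[
x_{p_l'}=0\ \text{ if }s_l=s,\qquad x_{p_l''}=0\ \text{ if }s_l>s\text{ and }t_l=t.
\]
By sharpness, the subtractions do not interfere with each other. Let $y$ be a partner of $x$, and expand its restriction to the first $i-1$ pairs in the basis $y^l$. The vector $y$ vanishes at the displayed elements, so every $y^l$ with $s_l=s$ or $t_l=t$ has coefficient zero. Thus $y$, and therefore $x$, vanishes at the levels $s$ and $t$ on the first $i-1$ pairs.

Minimality now gives $[s,t]=[s_i,t_i]$, so $x$ is $i$-sharp. If $s=t$, the two partner equations would contradict $x_{p_i'}=1$. This completes the induction.

\emph{Step 2: counting.} The levels satisfy
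\begin{equation}\label{pattern}
l<i\ \text{ and }\ s_j\le s_i\ \text{ for all }l\le j<i\quad\Longrightarrow\quad t_l<t_i.
\end{equation}
Indeed, $x^i$ vanishes at $p_j'$ for these $j$. By \eqref{ladder} it equals $1$ at $p_l''$, and sharpness gives $t_l<t_i$.

Let $f(a,b)$ be the greatest length of a sequence in $[a]\times[b]$ satisfying \eqref{pattern}, with $f(a,0)=f(0,b)=0$. The property passes to consecutive subsequences. Before the first term with $t_l=b$, all terms have $t_i<b$. After it, all terms have $s_i<a$, by \eqref{pattern}. Hence $f(a,b)\le f(a,b-1)+1+f(a-1,b)$, and so $f(a,b)<\binom{a+b}{a}$. Then $D\le f(T,T)<\binom{2T}{T}$, a contradiction.
\end{proof}

\subsection{The trade-off}
\begin{theorem}\label{main}
For inclusions built from sums and parallel sums,
\[
\exc(n,T)\ge\big\lfloor n\,2^{-2^{2T}}\big\rfloor\quad(T\ge2),\qquad
\exc(n,T)\le n\,2^{-2^{\lfloor(T-1)/16\rfloor}}\quad(T\ge49).
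\]
Let $T^\star(n)$ be the least number of levels that suffices for minimal lifting on every expression with at most $n$ operators. For $n\ge2^{16}$,
\[
\tfrac12\log\log n<T^\star(n)\le16\log\log n+17.
\]
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{upper}. For the lower bound, let $D=\binom{2T}{T}$ and
\begin{equation}\label{hard}
F=A+(A\ps F_D\ps\cdots\ps F_D),
\end{equation}
with $J$ copies of $F_D$. Then $V=V_F$ is a connected forest coupling with at most $J2^{D+1}$ elements. Both $\dim V$ and $h(V)$ equal half the number of elements, so $\ell(V)=\dim V$. Take a valid splitting with $T$ levels and lifting $\ell(V)+\delta$. Let $V_0$ be as in Proposition~\ref{nec}, and put $\sigma_e=M_{ee}$.

Let $U$ be the direct sum of the $J$ copies of $U_D$, so that $\dim U=\dim V-1$. Impose three linear conditions on $x\in V_0$: $x$ vanishes on the root pair, and $Mx$ vanishes at the element to which the copies are attached. After deleting the root pair, such an $x$ lies in $U$ and $Mx$ lies in $U^\perp$. These $x$ form a subspace of codimension at most $2\delta+2$ in $U$. Hence, for every $s\le t$, the vectors of $U[s,t]$ that have a partner form a subspace of codimension at most $2\delta+2$.

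The partner equations do not couple different copies, so this codimension is the sum of the corresponding codimensions for the copies. By Lemma~\ref{binary}, each copy contributes at least one for some $s\le t$. Summing over $s\le t$ gives
\[
J\le(T^2+T)(\delta+1).
\]
Let $j=\lfloor n2^{-4^T}\rfloor\ge1$ and $J=2j(T^2+T)$. Then $\delta\ge2j-1\ge j$. Since $D\le4^T/2$ and $4(T^2+T)\le2^{4^T/2}$ for $T\ge2$, the expression has at most $j2^{4^T}\le n$ operators. This proves the lower bound.

The bounds on $T^\star(n)$ follow because $\exc(n,T)$ is an integer and is nonincreasing in $T$.
\end{proof}

\section{Applications}
\subsection{One layer of parallel sums}
We first return to the problem of \cite{xz}, with identity linear maps and no cocoercive terms. Its lifting can be kept without strong monotonicity.

\begin{corollary}
Let $l\ge2$. For $0\in\sum_{i=0}^{l-1}A_iu+\sum_{j=1}^m(B_j\ps D_j)u$ with arbitrary maximally monotone operators, the minimal lifting is $l-1+m$. It is attained with five levels.
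\end{corollary}
\begin{proof}
There are $l+2m$ operators. The bases $\{A_0,B_1,\dots,B_m\}$ and $\{A_1,D_1,\dots,D_m\}$ are disjoint, so $h=m+1$. In Lemma~\ref{struct} we may take $X=\{A_0,A_1\}$, with the pairs $\{B_j,D_j\}$ in $Y$. No pair has a parent, so one color per forest is good. Apply Proposition~\ref{color} and Lemma~\ref{base}.
\end{proof}

\subsection{General linear couplings}
Propositions~\ref{conv} and~\ref{nec} apply beyond expressions. The next result is proved in Appendix~\ref{app2}.

\begin{theorem}\label{general}
There are absolute constants $c_1,c_2>0$ with the following properties.

{\rm(i)} Every coupling satisfies $n-h\le\ell(V)\le\ell_4(V)\le n-\lfloor c_1h\rfloor$.

{\rm(ii)} Let $V$ be a uniformly random $r$-dimensional subspace of $\R^{2r}$. With probability tending to one as $r\to\infty$, we have $n-h=r$ and $\ell(V)\ge(1+c_2)r$.
\end{theorem}

\begin{remark}\label{enc}
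The couplings in \eqref{hard} and Theorem~\ref{general}(ii) have two complementary bases. Thus $V=\{(u,Lu)\}$ with $L$ invertible. Let $\mathbf A_1,\mathbf A_2$ collect the operators of the two bases. The two-level scheme
\[
x_1=J_{\mathbf A_1}z,\qquad x_2=J_{\mathbf A_2}\big(Lx_1-L^{-\top}(z-x_1)\big),\qquad\cT z=z+L^{-1}x_2-x_1
\]
has lifting $n-h$. Its fixed points give exactly the pairs with $x_2=Lx_1$ and $y_1+L^\top y_2=0$, so it satisfies Definition~\ref{def}(i). The additional memory in both theorems is therefore due to convergence alone.
\end{remark}

\section{Further discussions}
Our levels count rounds of resolvent evaluations. Linear combinations are free, as in the usual definition of frugality, and no communication graph is imposed. The rescaling in Proposition~\ref{color} can produce stepsizes of very different magnitudes. We do not know whether $O(\log\log n)$ levels suffice with polynomially bounded stepsize ratios.

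The proof of Proposition~\ref{nec} uses nonsymmetric operators, so it does not cover methods required to converge only for subdifferentials. Forward steps and black-box linear maps between different Hilbert spaces are also outside our model. Finally, we have not optimized any constant, and the value of $c_2$ given by the proof is very small.

\appendix
\section{Proof of Lemma \ref{struct}}\label{app1}
Assume $h\ge1$. The space $V'$ belongs to the graph obtained by contracting $S_0$ and deleting $S_1$. This graph is the union of two disjoint spanning trees, so it has no loops. It has no $K_4$ minor, so each block is a two-terminal series-parallel graph \cite{duffin}. Connecting the blocks in series shows that, up to signs of coordinates, $V'$ is the coupling of an expression with $2h$ leaves and hybrid rank $h$. The signs are removed by rescaling, which we do once and for all.

Give each node of its parse tree one of the types \emph{live}, $+$ and $\ps$. Leaves are live. At an internal node, call a child \emph{neutral} if its type is the operation opposite to that of the node. If one child is neutral, the node takes the type of the other child. Otherwise its type is its own operation.

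Each live node is joined to a unique leaf by a descending path of live nodes. A node with two live children is an \emph{apex}, and the two corresponding leaves form a pair. Different pairs are disjoint.

For a node $\nu$ of type $+$, define a set $\Sigma(\nu)$ of $+$ apexes in its subtree such that
\[
x_\nu=\textstyle\sum_{p\in\Sigma(\nu)}x_p.
\]
If $\nu$ is an apex, take $\{\nu\}$. Any other $+$ node of type $+$ has a child of type $+$; take the set of one such child. A $\ps$ node of type $+$ has two children of type $+$; take the union of their sets.

For a leaf $e$, consider its maximal ascending path of live nodes. Let $X$ be the set of leaves for which this path ends directly below a $+$ node $\nu$, and let $Y$ be the set of all other leaves. For $e\in X$ the node $\nu$ has type $+$, and
\begin{equation}\label{apex}
x_e=x_\nu-\textstyle\sum_{q\in\ch(e)}x_q.
\end{equation}
Here $\ch(e)$ is the union of the sets $\Sigma(\mu)$ over the neutral children $\mu$ of the $\ps$ nodes on the path. Hence $\dim V'|_X$ is at most the number $k_+$ of $+$ apexes.

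Dually, $\dim V'^\perp|_Y$ is at most the number $k_\square$ of $\ps$ apexes. If a live path reaches the root, this uses $y_{\rm root}=0$. By \eqref{hyb},
\[
h\le\dim V'|_X+\dim V'^\perp|_Y\le k_++k_\square\le h.
\]
So every leaf is paired, the node $\nu$ in \eqref{apex} is the apex of the pair of $e$, and the values $\xi_p=x_p$ at the $+$ apexes are free.

If $q\in\ch(e)$, then $q$ lies strictly below the apex of $e$. Moreover, the nearest live ancestor of $q$ lies on the path of $e$, so $q$ determines $e$. The sets $\ch(e)$ therefore define a forest, and \eqref{apex} is \eqref{forest}. The argument for $V'^\perp|_Y$ is the same. \qed

\section{Proof of Theorem \ref{general}}\label{app2}
\subsection*{Part (i)}
By Lemma~\ref{base}, only the last inequality needs proof. We first rescale, in the manner of Forster \cite{forster}. Let the columns of $B$ be a vector space basis of $V$, and let $X_1,X_2$ attain \eqref{hyb}. By the Cauchy--Binet formula, the smooth function
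\[
\tau\mapsto\ln\det\big(B^\top\operatorname{diag}(e^{\tau_i})B\big)-\tfrac12\textstyle\sum_{i\in X_1}\tau_i-\tfrac12\sum_{i\in X_2}\tau_i
\]
is bounded below. So its gradient takes arbitrarily small values. For $i\in X_1\triangle X_2$, its $i$th partial derivative is $R_{ii}/2$, where $R$ is the reflection in $\operatorname{diag}(e^{\tau_i/2})V$. We may thus assume $|R_{ii}|\le\varepsilon$ on $2h$ elements, for a small absolute constant $\varepsilon$.

The paving theorem \cite{mss} provides an integer $k=k(\varepsilon)$ with the following property. The indices of any symmetric matrix $S$ with zero diagonal can be split into $k$ parts whose principal submatrices have norm at most $\varepsilon\|S\|$. Hence there are disjoint sets $\cI_1,\cI_4$ of size $s=\lfloor h/k\rfloor$ such that the principal submatrix of $R$ on their union has norm at most $3\varepsilon$. Put $c_1=1/(100k)$. If $s<100$, then $\lfloor c_1h\rfloor=0$ and $\cK=\{0\}$ suffices. Assume $s\ge100$.

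Put each remaining element in $\cI_2$ or $\cI_3$ by a fair coin, and write $R_{tt'}$ for the blocks of $R$. The squared Frobenius norms $\|R_{21}\|_F^2$ and $\|R_{34}\|_F^2$ have mean at most $s/2$ and variance at most $s/4$. By Chebyshev's inequality, some choice makes both at most $0.6s$. Then there are subspaces of $\R^{\cI_1}$ and $\R^{\cI_4}$, both of dimension $\lceil s/4\rceil$, on which $\|R_{21}u\|^2\le0.8\|u\|^2$ and $\|R_{34}v\|^2\le0.8\|v\|^2$, respectively. Fix a linear isometry $u\mapsto v$ between them.

Let $\cK$ consist of the vectors $b=u+u'+R(v+v')$, where $u'\in\R^{\cI_4}$ and $v'\in\R^{\cI_1}$ solve
\[
u'+R_{41}v'=-R_{44}v,\qquad v'+R_{14}u'=-R_{11}u.
\]
This system has a unique solution, of norm $O(\varepsilon)\|u\|$. It says that $b_4=0$ and $(Rb)_1=0$, so $\cP_4=\cF_1=\cK$. Both $q_2(b)=\|b_1\|^2-\|(Rb)_2\|^2$ and $q_3(b)=\|(Rb)_4\|^2-\|b_3\|^2$ are at least $(0.2-O(\varepsilon))\|u\|^2$. For small $\varepsilon$, the subspace $\cK$ is therefore causal, of dimension $\lceil s/4\rceil\ge c_1h$. Apply Proposition~\ref{conv}.

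\subsection*{Part (ii)}
Almost surely every set of $r$ elements is a basis, so $V$ is connected and $h=r$. Put $J=20000$, let $\Lambda$ be a large absolute integer, and set
\[
s=\lfloor r\Lambda^{-J-1}\rfloor,\qquad m=r+s,\qquad t_j=s\Lambda^j\quad(0\le j\le J).
\]
Fix an ordering of the elements. We bound the probability that some valid splitting with levels compatible with this ordering has lifting at most $r+\delta$, where $\delta=\lfloor s/3000\rfloor$. We use three standard facts \cite{vershynin}.
\begin{itemize}
\item[(a)] An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It falls $u$ below its mean with probability at most $e^{-u^2/2L^2}$.
\item[(b)] An $L$-Lipschitz function on $SO(m)$, for the Frobenius norm, deviates by $u$ from its median with probability at most $2e^{-cmu^2/L^2}$.
\item[(c)] A standard Gaussian $t\times s$ matrix $Z$ with $t\ge s$ has $\mathbb E\|Z\|\le\sqrt t+\sqrt s$. Also $\|Z^\top Z/t-I\|=O(\sqrt{s/t})$ with probability tending to one as $s\to\infty$.
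\end{itemize}

\emph{Step 1: reduction to a matrix event.} The vectors of $V$ and of $V^\perp$ supported on the first $m$ elements form two orthogonal subspaces of dimension $s$. Their joint law is invariant under $O(m)$. We may represent them as the ranges of $m\times s$ matrices $X$ and $Y$, where $[X\ Y]$ consists of the first $2s$ columns of a uniform element of $SO(m)$.

Suppose the splitting exists. Its matrix $M$ is lower triangular and invertible. By Proposition~\ref{nec}(ii), $M=-M^\top$ on $V_0$, so $M$ maps $V_0\cap\operatorname{ran}X$ into $\operatorname{ran}Y$. Hence there is an invertible $s\times s$ matrix $\Phi$ with $MX\xi=Y\Phi\xi$ on a subspace of codimension at most $2\delta$. Let $\Pi_t$ project onto the first $t$ coordinates. For such $\xi$ and $x=X\xi$,
\[
\xi^\top X^\top\Pi_tY\Phi\xi=\langle\Pi_tx,M\Pi_tx\rangle.
\]
By Proposition~\ref{nec}(i), the symmetric part of $X^\top\Pi_tY\Phi$ has at most $3\delta\le s/1000$ negative eigenvalues, for every $t$.

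Multiply $\Phi$ by a positive number to make its median singular value $1$. Put $G_1=(I+\Phi^\top\Phi)^{-1/2}$ and $G_2=\Phi G_1$. Then $G=(G_1,G_2)$ belongs to the compact set
\[
\mathcal G=\{(G_1,G_2):\|G_i\|\le1,\ \|G_i\|_F^2\ge s/4\}.
\]
Let $\phi(Z,G)$ be the Frobenius distance from $G_1^\top ZG_2+G_2^\top Z^\top G_1$ to the symmetric matrices with at most $s/1000$ negative eigenvalues. It is positively homogeneous and $2$-Lipschitz in $Z$. The existence of the splitting implies
\[
\Psi:=\min_{G\in\mathcal G}\max_{j\in[J]}\phi(X^\top\Pi_{t_j}Y,G)=0.
\]

\emph{Step 2: Gaussian matrices.} Let $Z$ be a standard Gaussian $s\times s$ matrix, fix $G\in\mathcal G$, and put $S=G_1^\top ZG_2+G_2^\top Z^\top G_1$. Then
\[
\mathbb E\|S\|_F^2=2\|G_1\|_F^2\|G_2\|_F^2+2\|G_2G_1^\top\|_F^2\ge s^2/8,\qquad\mathbb E\|S\|^2\le20s.
\]
The number $\phi(Z,G)^2$ is the sum of squares of the negative eigenvalues of $S$, omitting the $\lfloor s/1000\rfloor$ most negative ones. Thus
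\[
\phi(Z,G)^2+\phi(-Z,G)^2\ge\|S\|_F^2-\tfrac{s}{500}\|S\|^2,
\]
and $\mathbb E\phi^2\ge s^2/25$ by symmetry. By (a), for large $s$ we have $\mathbb E\phi\ge s/6$ and $\mathbb P(\phi\le s/12)\le e^{-s^2/1152}$.

The set $\mathcal G$ has a $10^{-3}$-net in operator norm with at most $3000^{2s^2}$ points. Passing to the net changes $\phi$ by at most $0.008s$ when $\|Z\|_F\le2s$. Since $J/1152>2\ln3000$, independent copies $Z_1,\dots,Z_J$ of $Z$ satisfy
\begin{equation}\label{gauss}
\min_{G\in\mathcal G}\max_{j\in[J]}\phi(Z_j,G)\ge s/14
\end{equation}
with probability tending to one.

\emph{Step 3: comparison.} Take independent standard Gaussian $m\times s$ matrices $X_0,Y_0$, and realize
\[
X=X_0(X_0^\top X_0)^{-1/2},\qquad Y_1=(I-XX^\top)Y_0,\qquad Y=Y_1(Y_1^\top Y_1)^{-1/2}.
\]
For a coordinate projection $\Pi$ of rank at least $s$, the matrix $(X_0^\top\Pi X_0)^{-1/2}X_0^\top\Pi Y_0$ is standard Gaussian. Let $Z_j$ be this matrix for $\Pi=\Pi_{t_j}-\Pi_{t_{j-1}}$. The $Z_j$ are independent.

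By (c), the following estimates hold in operator norm, with absolute constants and with probability tending to one. Both $X_0^\top X_0$ and $Y_1^\top Y_1$ equal $m(I+O(\Lambda^{-1/2}))$, and
\[
X_0^\top\Pi_{t_j}Y_1=\sqrt{t_j}\big(I+O(\Lambda^{-1/2})\big)Z_j+O\big(\sqrt{t_{j-1}s}\big)+O\big(t_j\sqrt{s/m}\big).
\]
The last two terms come from the first $t_{j-1}$ rows and from the projection $XX^\top$. As $t_{j-1}/t_j$ and $t_j/m$ are at most $1/\Lambda$, it follows that
\[
\big\|m\,t_j^{-1/2}X^\top\Pi_{t_j}Y-Z_j\big\|_F=O(s/\sqrt\Lambda).
\]
For $\Lambda$ large, \eqref{gauss} now gives $\Psi\ge s\sqrt{t_1}/(20m)\ge c'\sqrt r$ with probability tending to one, where $c'>0$ is absolute.

The function $\Psi$ is $4$-Lipschitz on $SO(m)$, so (b) gives $\mathbb P(\Psi=0)\le2e^{-c''r^2}$. There are only $(2r)!=e^{O(r\log r)}$ orderings. Hence $\ell(V)>r+s/3000$ with probability tending to one. \qed

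\end{document}
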